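\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ess}{\sigma_{\rm ess}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{\bf Stabilization of Evolution Equations by Conservative L\'{e}vy Noise:
A Necessary and Sufficient Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
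We determine which linear evolution equations in a separable, infinite-dimensional
Hilbert space can be stabilized by a linear L\'{e}vy noise that has bounded
coefficients and preserves the norm. For the generator $A$ of an arbitrary
$C_0$-semigroup, the infimum of the attainable almost sure growth rates is an
explicit number $\kappa(A)$, which replaces the normalized trace in the theorem of
Arnold, Crauel and Wihstutz. One scalar compound Poisson process comes arbitrarily
close to it, and so does one Brownian motion if the semigroup is quasi-contractive.
For the norm of the solution operator the infimum is $\max\{\kappa(A),\kappa(A^*)\}$.
We also give a system whose solution operator can be made to decay in mean square by
such a noise only if the noise has jumps.
\end{abstract}

\section{Introduction}

Stabilization of partial differential equations (PDEs) by noise has been studied for
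more than twenty years. Kwieci\'{n}ska \cite{k99,k02} stabilizes heat equations and
then general linear evolution equations by Wiener noise; Caraballo et al.\ \cite{clm01}
treat nonlinear PDEs; Applebaum and Siakalli \cite{as10} use L\'{e}vy noise in finite
dimension; Bao and Yuan \cite{by11} ask whether an unstable evolution equation can be
stabilized by L\'{e}vy noise, and give sufficient conditions. In these works the noise
is dissipative by itself. For instance, the scalar noise of \cite{by11} lowers every
Lyapunov exponent by a constant that does not depend on the equation.

The problem changes its nature when the noise is \emph{conservative}, that is, when
it preserves the norm and can only redistribute the dissipation present in the
equation. In $\R^d$ it was solved by Arnold, Crauel and Wihstutz \cite{acw83}: the
infimum of the top Lyapunov exponent of $\dot x=Ax$ over skew-symmetric noises is
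$\tr A/d$, so stabilization is possible if and only if $\tr A<0$. A single noise is
enough; see \cite{a90,df19}. The extension to infinite dimension was proposed by
Capi\'{n}ski in the late 1980s (see \cite{fl21,gy21}). Caraballo and Robinson
\cite{cr04} apply \cite{acw83} to a finite block of a diagonal operator; Caraballo et
al.\ \cite{cclr07} and Barbu \cite{b11} treat the Chafee--Infante and Oseen--Stokes
equations; Flandoli and Luo \cite{fl21} and Gess and Yaroslavtsev \cite{gy21} use
transport noise for parabolic equations. All these results rely on the dissipation of
the high modes. We know of no criterion, and no substitute for the trace, that applies
to a general generator.

This paper gives both. Let $A$ generate any $C_0$-semigroup $T$ on a separable,
infinite-dimensional Hilbert space, and put
\begin{equation}\label{kappa}
\kappa(A):=\lim_{\nu\to\infty}\frac{\nu}{2}\big(\min\ess(Q_\nu)-1\big),\qquad
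Q_\nu:=\nu\int_0^\infty e^{-\nu t}T(t)^*T(t)\,dt .
\end{equation}
We show that the limit exists in $[-\infty,\infty)$. For conservative linear L\'{e}vy
noise with bounded coefficients (Definition \ref{cons}) we prove the following.
\begin{itemize}
\item The infimum of the almost sure growth rates that can be imposed on all solutions
is $\kappa(A)$. One skew-adjoint operator and one symmetric compound Poisson process
suffice to approach it. Thus stabilization is possible if and only if $\kappa(A)<0$
(Theorems \ref{lower} and \ref{main}).
\item If $\|T(t)\|\le e^{\omega t}$ for some $\omega$, one Brownian motion suffices,
and the stabilization is robust under Lipschitz nonlinearities (Theorem \ref{onebm}).
\item For the norm of the solution operator the infimum is
$\max\{\kappa(A),\kappa(A^*)\}$, which can be larger (Theorem \ref{top}). Jumps can be
indispensable if this norm is to decay in mean square (Theorem \ref{jumps}).
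\end{itemize}
The number $\kappa(A)$ is in general not the bottom of the essential spectrum of
$(A+A^*)/2$. For a gain--loss coefficient $a(x)$, it is the mean of $a$ for the
Schr\"odinger equation on the circle and the minimum of $a$ for the wave equation.
The operators that we construct are in general nonlocal. The lower bounds cover
arbitrary orthogonal kicks of finite rate, but not Wiener noise with unbounded
coefficients, such as transport noise.

The lower bound extends the use of Liouville's formula in \cite{acw83}. The
constructions use Dixmier's averaging over unitary conjugates \cite{d49}, and a
Plancherel argument in the spirit of the Gearhart--Pr\"uss theorem \cite{p84}.

The paper is arranged as follows. In Section 2 we stabilize a Schr\"odinger equation by
explicit kicks. Section 3 gives the lower bound for all conservative noises, and
Section 4 shows that it is sharp and computes it in examples. Section 5 treats a single
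Brownian motion, and Section 6 the solution operator.

\section{An Example: Stabilization of a Schr\"odinger Equation by Random Kicks}

Throughout, $H$ is a real, separable, infinite-dimensional Hilbert space; a complex
space is regarded as a real one. The operator $A$ generates a $C_0$-semigroup with
$\|T(t)\|\le Me^{\omega t}$, $M\ge1$, $\omega\ge0$, and $T$ is \emph{quasi-contractive}
if one can take $M=1$. The letter $K$ denotes constants that may change from line to
line. For $\nu>2\omega$ and bounded self-adjoint $S$ set
\[
\cE_\nu(S):=\nu\int_0^\infty e^{-\nu t}T(t)^*ST(t)\,dt,\qquad Q_\nu=\cE_\nu(I),\qquad
q(\nu):=\min\ess(Q_\nu).
\]
Thus $\ip{Q_\nu x}{x}=\E\|T(\tau)x\|^2$ for an exponential time $\tau$ of rate $\nu$.
Integration by parts gives
\begin{equation}\label{lyap}
2\ip{\cE_\nu(S)Ax}{x}=\nu\ip{(\cE_\nu(S)-S)x}{x},\qquad x\in\cD(A).
\end{equation}
Replacing $A$ by $A-\gamma$ multiplies the solutions of all the linear equations below
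by $e^{-\gamma t}$. We often use this to assume that a given rate $\gamma$ is zero.

Let $t_n=\tau_1+\dots+\tau_n$ be the jump times of a Poisson process of rate $\nu$,
with $t_0=0$. Let $U_1,U_2,\dots$ be i.i.d.\ orthogonal operators with finitely many
values, independent of the $\tau_n$. The \emph{kicked solution} is
\begin{equation}\label{kick}
X(t)=T(t-t_n)U_nT(\tau_n)\cdots U_1T(\tau_1)x,\qquad t_n\le t<t_{n+1}.
\end{equation}
If $U_n=e^{\Delta L(t_n)B}$, where $B$ is bounded and skew-adjoint and $L$ is a scalar
compound Poisson process, then \eqref{kick} solves the Marcus equation
\begin{equation}\label{marcus}
dX(t)=AX(t)\,dt+BX(t^-)\diamond dL(t).
\end{equation}

\begin{lemma}\label{kicklemma}
If $\nu>2\omega$ and $\E\,U_1^*Q_\nu U_1\le\theta I$ with $\theta<1$, then
$\E\sup_{t\ge0}\|X(t)\|^2\le K\|x\|^2$.
\end{lemma}

\begin{proof}
Let $z_0=x$ and $z_n=X(t_n^-)$. For $n\ge1$ we have $z_{n+1}=T(\tau_{n+1})U_nz_n$, with
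$\tau_{n+1},U_n,z_n$ independent. Hence $\E\|z_{n+1}\|^2\le\theta\,\E\|z_n\|^2$. On
$[t_n,t_{n+1})$ we have $\|X(t)\|\le Me^{\omega\tau_{n+1}}\|z_n\|$. Since
$\E e^{2\omega\tau_1}<\infty$, it remains to sum over $n$.
\end{proof}

\begin{lemma}\label{skew}
Let $A=A_0+G$, with $A_0$ skew-adjoint and $G$ bounded and self-adjoint. Then, in norm
as $\nu\to\infty$,
\[
\frac\nu2(Q_\nu-I)=G_\nu+O(1/\nu),\qquad
G_\nu:=\nu\int_0^\infty e^{-\nu t}e^{-tA_0}Ge^{tA_0}\,dt .
\]
\end{lemma}

\begin{proof}
Since $T(t)^*T(t)-I=2\int_0^tT(s)^*GT(s)\,ds$, the left side equals $\cE_\nu(G)$. Now use
$\|T(t)-e^{tA_0}\|\le e^{\|G\|t}-1$.
\end{proof}

Consider, in $H=L^2(\R/2\pi\mathbb Z;\mathbb C)$, the equation
\begin{equation}\label{schr}
\partial_tu=i\,\partial_x^2u+a(x)u,
\end{equation}
where $a$ is real, bounded and of arbitrary sign, with mean $\bar a$. In the Fourier
basis, $G_\nu$ has diagonal entries $\bar a$, and its $(j,k)$ entry has modulus
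$\nu|\hat a(j-k)|/|\nu+i(j^2-k^2)|$. Since $|j^2-k^2|\ge\max\{|j|,1\}$ for $k\ne\pm j$
and $\hat a\in\ell^2$,
\begin{equation}\label{hs}
G_\nu-\bar aI\ \text{ is a Hilbert--Schmidt operator.}
\end{equation}

\begin{theorem}\label{thschr}
For every $\gamma>\bar a$ there are $\nu$ and $l$ with the following property. If
Eq.~\eqref{schr} is kicked at rate $\nu$ by $u\mapsto e^{ijx}u$, with $j$ uniform on
$\{-l,\dots,l\}$, then $\E\sup_{t\ge0}e^{-2\gamma t}\|X(t)\|^2\le K\|X(0)\|^2$.
\end{theorem}

\begin{proof}
Assume $\gamma=0$, so that $\bar a<0$. By Lemma \ref{skew} and \eqref{hs}, for large
$\nu$ we have $Q_\nu\le(1+\bar a/\nu)I+S$ with $S$ compact and complex-linear. The
average of $e^{-ijx}Se^{ijx}$ over $|j|\le l$ tends to zero in norm as $l\to\infty$.
Indeed, its norm is $1/(2l+1)$ when $S$ is a matrix unit of the Fourier basis, and
these units span a dense set of compact operators. Apply Lemma \ref{kicklemma}.
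\end{proof}

The kicks push the solution away from the low modes, as in relaxation enhancement
\cite{ckrz08}. One might hope that other kicks could confine it to the region where
$a$ is smallest, and so beat the rate $\bar a$. The next section shows that this is
impossible.

\section{A Lower Bound for Conservative Noise}

Let $W_k$, $k\ge1$, be independent Brownian motions. Let $\tilde N$ be an independent
compensated Poisson random measure with $\sigma$-finite characteristic measure
$\lambda$ on a space $\mathbb Y$. We consider
\begin{equation}\label{spde}
dX=(A+C)X\,dt+\sum_kB_kX\,dW_k+\int_{\mathbb Y}(U(y)-I)X(t^-)\,\tilde N(dt,dy).
\end{equation}

\begin{definition}\label{cons}
The noise in Eq.~\eqref{spde} is \emph{conservative} if the $B_k$ are bounded and
skew-adjoint, the $U(y)$ are orthogonal and strongly measurable in $y$, the operator
\[
\Gamma:=\sum_kB_k^*B_k+\int_{\mathbb Y}(U(y)-I)^*(U(y)-I)\,\lambda(dy)
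\]
is bounded, and $C$ is bounded with $C+C^*=-\Gamma$.
\end{definition}

For $A=0$ such a noise preserves $\|X(t)\|$. The class contains the Stratonovich noises
$\sum_kB_kX\circ dW_k$, for which $C=\frac12\sum_kB_k^2$, and the kicks \eqref{kick},
for which $C=\int(U-I)\,d\lambda$. It also allows infinitely many small jumps and a
bounded skew-adjoint drift.

To shorten formulas, let $\pi$ be the measure on $\mathbb N\sqcup\mathbb Y$ made of the
counting measure and $\lambda$. Put $b(k)=B_k$ and $b(y)=U(y)-I$, and write the
martingale part of \eqref{spde} as $\int b(z)X(t^-)\,\cM(dt,dz)$. Each $b(z)$ is normal,
so $\int b^*b\,d\pi=\int bb^*\,d\pi=\Gamma$. Set
\[
\cL Q:=C^*Q+QC+\int b^*Qb\,d\pi,\qquad\text{so that }\cL I=0 .
\]

Eq.~\eqref{spde} has a unique mild solution $X(t,x)$ starting from $x\in H$. It has a
c\`adl\`ag version if $T$ is quasi-contractive for an equivalent inner product
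\cite[Chapter 9]{pz07}. For any $T$, the same holds for kicks, and for Wiener noise by
the factorization method \cite[Chapter 7]{dz92}. We always use these versions.

Let $\kappa_-(A)$ and $\kappa_+(A)$ be the lower and upper limits in \eqref{kappa}. The
operator $Q_\nu$ of $A-\gamma$ is $\frac{\nu}{\nu+2\gamma}Q_{\nu+2\gamma}$, and hence
$\kappa_\pm(A-\gamma)=\kappa_\pm(A)-\gamma$.

\begin{remark}\label{below}
If $\kappa_+(A)>-\infty$, then $q(\nu)>0$ for some $\nu$. Being injective, $Q_\nu$ is
then invertible. By \eqref{lyap}, the logarithmic derivative of
$\ip{Q_\nu T(t)x}{T(t)x}$ is bounded, uniformly in $x\neq0$. So each $T(t)$ is bounded
below, and $T$ is quasi-contractive for an equivalent inner product. By duality, the
last property also holds if $\kappa_+(A^*)>-\infty$. Thus c\`adl\`ag versions exist
whenever our lower bounds are not void.
\end{remark}

\begin{lemma}\label{ito}
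Let $Q,D$ be bounded and self-adjoint, with $2\ip{QAx}{x}=\ip{Dx}{x}$ on $\cD(A)$. Then
any two c\`adl\`ag solutions satisfy
\[
d\ip{QX}{X'}=\ip{(D+\cL Q)X}{X'}\,dt+\int\ip{h(z)X(t^-)}{X'(t^-)}\,\cM(dt,dz),
\]
where $h(k)=B_k^*Q+QB_k$ and $h(y)=U(y)^*QU(y)-Q$. If only
$2\ip{QAx}{x}\le\ip{Dx}{x}$ and $X'=X$, the formula holds with $\le$ on every time
interval. In that case an additional Lipschitz drift $f$ contributes $2\ip{Qf}{X}\,dt$.
\end{lemma}

\begin{proof}
The operators $I_n=n(n-A)^{-1}$ are uniformly bounded for large $n$ and converge
strongly to $I$. The process $I_nX$ takes values in $\cD(A)$ and is a semimartingale:
\[
d(I_nX)=(AI_nX+I_nCX)\,dt+\int I_nb(z)X(t^-)\,\cM(dt,dz).
\]
In It\^o's formula for $\ip{QI_nX}{I_nX'}$, the terms containing $A$ equal, or are
bounded by, $\ip{DI_nX}{I_nX'}$. Let $n\to\infty$ and use dominated convergence for the
ordinary and stochastic integrals.
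\end{proof}

We can now state the main result of this section.

\begin{theorem}\label{lower}
For every conservative noise and every $\gamma<\kappa_+(A)$ there is an integer $n$ such
that, for any linearly independent $x_1,\dots,x_n\in H$,
\[
\liminf_{t\to\infty}\frac1t\ln\max_{i\le n}\|X(t,x_i)\|\ge\gamma\quad\text{a.s.}
\]
In particular, the initial data with $\limsup_{t\to\infty}\frac1t\ln\|X(t,x)\|<\gamma$
a.s.\ form a finite-dimensional subspace.
\end{theorem}

\begin{proof}
Assume $\gamma=0$ and fix $0<a<\kappa_+(A)$. Put $m=2M^2$ and $\delta=1/(1+m)$. There
are arbitrarily large $\nu\ge\max\{4\omega,3a\}$ with $q(\nu)>1+2a/\nu$. For such
$\nu$ we have $\|Q_\nu\|\le m$, and the positive part $(1+2a/\nu-Q_\nu)_+$ has finite
rank. Approximate this positive part within $a/\nu$ by a self-adjoint finite-rank
operator $S$ with range in $\cD(A^*)$. Put $Q:=Q_\nu+S=:I+R$. By \eqref{lyap},
\begin{equation}\label{R}
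\frac a\nu I\le R\le mI,\qquad 2\ip{QAx}{x}=\ip{(\nu R+S_0)x}{x},
\end{equation}
where $S_0$ is self-adjoint and of finite rank.

We measure $n$-dimensional volume with the inner product given by $Q$. Let
$\mathbf X(t):\R^n\to H$ have columns $X(t,x_i)$, and let $\cG=\mathbf X^*Q\mathbf X$.
As long as $\det\cG>0$, put $V=\mathbf X\cG^{-1/2}$. Then $V^*QV=I$, so
\begin{equation}\label{rho}
\delta I\le V^*V\le I,\qquad \rho:=\tr(V^*RV)\ge a\delta n/\nu .
\end{equation}
Let $g=b^*R+Rb$. Since the noise is conservative, $\cL Q=\cL R$, $h(k)=g(k)$ and
$h(y)=g(y)+b(y)^*Rb(y)$. By Lemma \ref{ito} and It\^o's formula, the drift of
$\ln\det\cG$ is
\begin{equation}\label{drift}
\begin{split}
&\nu\rho+\tr(V^*S_0V)+2\tr(V^*RCV)\\
&\quad+\sum_k\Big[\tr(V^*B_k^*RB_kV)-\tfrac12\|V^*g(k)V\|_2^2\Big]\\
&\quad+\int_{\mathbb Y}\Big[\ln\det(I+V^*h(y)V)-\tr(V^*g(y)V)\Big]\lambda(dy).
\end{split}
\end{equation}
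Here $\|\cdot\|_2$ is the Hilbert--Schmidt norm, and $\|\cdot\|_1$ will be the trace norm.

Fix $y$, and let $h_i$, $g_i$ be the ordered eigenvalues of $V^*h(y)V$ and $V^*g(y)V$.
Then $h_i\ge g_i$. Moreover $1+h_i\ge\delta$, because $I+V^*hV=V^*U^*QUV\ge V^*V$. Hence
\[
\ln(1+h_i)\ge\ln\max\{1+g_i,\delta\}\ge g_i-g_i^2/\delta .
\]
The last step uses $\ln(1+s)\ge s-s^2/(1+s)$ and the fact that $s-s^2/\delta$ increases
for $s\le0$. So the last two lines of \eqref{drift} are together at least
\[
-\frac1\delta\int\|V^*gV\|_2^2\,d\pi\ge-\frac4\delta\int\|b^*RV\|_2^2\,d\pi
=-\frac4\delta\tr(V^*R\Gamma RV)\ge-\frac{4m\|\Gamma\|}{\delta}\rho .
\]
Furthermore,
\[
2|\tr(V^*RCV)|\le2\|C\|\sqrt{nm\rho}\le\frac{\nu\rho}4+\frac{4m\|C\|^2n}{\nu}.
\]
If $\nu\ge16m\|\Gamma\|/\delta$, these bounds and \eqref{rho} show that the drift is at
least
\[
n\Big(\frac{a\delta}2-\frac{4m\|C\|^2}{\nu}\Big)-\|S_0\|_1 .
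\]
Choose first $\nu$ and then $n$ so that this number is positive.

The martingale part of $\ln\det\cG$ has integrands $\tr(V^*h(k)V)$ and
$\ln\det(I+V^*h(y)V)$. They are bounded in modulus by $K\|b(z)V\|_2$, and
$\int\|bV\|_2^2\,d\pi\le n\|\Gamma\|$. So its angle bracket is at most $Kt$. A jump
multiplies $\det\cG$ by at least $\delta^n$. Stopping when $\det\cG\le r$ and letting
$r\downarrow0$, we see that $\det\cG$ a.s.\ stays away from zero on bounded time
intervals. The strong law for martingales \cite{l80} now gives
$\liminf_{t\to\infty}t^{-1}\ln\det\cG(t)\ge0$ a.s. The assertion follows from Hadamard's
inequality $\det\cG\le(1+m)^n\prod_i\|X(t,x_i)\|^2$.
\end{proof}

\section{Stabilization by Conservative L\'{e}vy Noise}

We now show that the bound of Section 3 is sharp for every semigroup.

\begin{theorem}\label{main}
The limit $\kappa(A)$ in \eqref{kappa} exists in $[-\infty,\omega]$. For every
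$\gamma>\kappa(A)$ there are a bounded skew-adjoint operator $B$ and a symmetric scalar
compound Poisson process $L$ such that the solutions of Eq.~\eqref{marcus} satisfy
\begin{equation}\label{decay}
\E\sup_{t\ge0}e^{-2\gamma t}\|X(t,x)\|^2\le K\|x\|^2,\qquad x\in H .
\end{equation}
The same bound can be achieved by a Stratonovich noise with finitely many bounded
skew-adjoint coefficients.
\end{theorem}

\begin{proof}
Let $\gamma>\kappa_-(A)$, and assume $\gamma=0$. Then $q(\nu)<\theta<1$ for some
$\nu>2\omega$ and some $\theta$; this is all that we shall use. The spectral subspace of
$Q_\nu$ for $[0,\theta]$ is infinite-dimensional. Take $m=2l+1$ with
$\theta':=\theta+\|Q_\nu\|/(m-1)<1$. Write $H=H_0\oplus\dots\oplus H_{m-1}$, with all
summands infinite-dimensional and $H_1,\dots,H_{m-1}$ inside that spectral subspace.
If $P_j$ is the projection onto $H_j$, then
\[
Q_\nu\le\theta I+\|Q_\nu\|P_0 .
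\]
Identify $H$ with $H_0\otimes\R^m$. As $m$ is odd, the cyclic permutation of the summands
comes from an element of $SO(m)$. So it equals $e^B$ with $B$ bounded and skew-adjoint.
Let $L$ have rate $\nu$ and jumps uniform on $\{-l,\dots,l\}$. The average of
$e^{-jB}P_0e^{jB}$ over $|j|\le l$ is $I/m$. Hence $\E\,U_1^*Q_\nu U_1\le\theta'I$, and
Lemma \ref{kicklemma} gives \eqref{decay}.

For Wiener noise, let $J_j$, $1\le j<m$, be skew-adjoint orthogonal operators that
exchange $H_0$ and $H_j$. Put $B_j=(\nu/(m-1))^{1/2}J_j$. Then
\[
\nu(Q_\nu-I)+\cL Q_\nu=\nu\Big(\frac1{m-1}\sum_jJ_j^*Q_\nu J_j-I\Big)\le-\nu(1-\theta')I .
\]
By \eqref{lyap} and Lemma \ref{ito}, $\int_0^\infty\E\|X(t,x)\|^2dt\le K\|x\|^2$. The
factorization method gives $\E\sup_{t\le2}\|X(t,x)\|^2\le K\|x\|^2$. By the Markov
property,
\[
\E\sup_{n+1\le t\le n+2}\|X(t,x)\|^2\le K\int_n^{n+1}\E\|X(s,x)\|^2ds ,
\]
and summation over $n$ gives \eqref{decay}.

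Finally, Theorem \ref{lower} without noise shows that $\kappa_+(A)\le\omega$. Applied to
the noise just constructed, it shows that $\kappa_+(A)\le\gamma$ for every
$\gamma>\kappa_-(A)$. So the limit exists.
\end{proof}

Say that a noise \emph{stabilizes} $A$ if the solutions are c\`adl\`ag and there is
$\gamma<0$ with $\limsup_{t\to\infty}\frac1t\ln\|X(t,x)\|\le\gamma$ a.s.\ for each $x\in H$.

\begin{corollary}\label{iff}
The following are equivalent:\\
(i) some conservative noise stabilizes $A$;\\
(ii) some conservative noise makes Eq.~\eqref{spde} exponentially stable in mean square;\\
(iii) $\kappa(A)<0$;\\
(iv) $q(\nu)<1$ for some $\nu>2\omega$.
\end{corollary}

\begin{proof}
By Theorem \ref{main}, (iii) implies (i) and (ii), and clearly it implies (iv). Under
(i) or (ii), all solutions decay a.s.\ at a common exponential rate along integer
times, so Theorem \ref{lower} gives (iii). If (iv) holds, then for small
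$\varepsilon>0$ it also holds for $A+\varepsilon$, with $\nu+2\varepsilon$ in place of
$\nu$. The proof of Theorem \ref{main} then gives \eqref{decay} with
$\gamma=-\varepsilon$, and hence (i).
\end{proof}

\begin{remark}
For a bounded self-adjoint $S$ we have
$\min\ess(S)=\sup_n\inf_P\frac1n\tr(PS)$, where $P$ runs over the orthogonal projections
of rank $n$. In $\R^d$ the right side equals $\tr S/d$. With this reading,
\eqref{kappa} becomes the value $\tr A/d$ of \cite{acw83}.
\end{remark}

\begin{example}\label{irrev}
By Remark \ref{below}, $\kappa(A)=-\infty$ as soon as some $T(t)$ is not bounded below.
This covers eventually compact semigroups, and analytic semigroups with unbounded
generator. So these equations, among them the heat equation of \cite{by11}, can be
stabilized at any rate. No self-adjointness or discrete spectrum is needed.
\end{example}

\begin{example}
For bounded $A$, Lemma \ref{skew} gives $\kappa(A)=\min\ess(\frac12(A+A^*))$. For
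Eq.~\eqref{schr} this expression would be $\operatorname{ess\,inf}a$, but \eqref{hs}
gives $\kappa(A)=\bar a$. Hence Eq.~\eqref{schr} can be stabilized by conservative noise
if and only if $\int a\,dx<0$. The multiplication operators of Theorem \ref{thschr} do as
well as any conservative noise.
\end{example}

\begin{example}\label{wave}
Let $\mathcal O\subset\R^d$ be a bounded domain, $a\in C(\overline{\mathcal O})$ and
$a_*=\min a$. Consider $u_{tt}=\Delta u+2a(x)u_t$ in the energy space
$H^1_0(\mathcal O)\times L^2(\mathcal O)$. We claim that $\kappa(A)=a_*$. Thus
stabilization is possible if and only if there is damping somewhere, whatever the
geometry and however strong the gain elsewhere.

Apply Lemma \ref{skew} with $G(u,v)=(0,2av)$. Along a free wave with data $w$,
\[
2\int au_t^2\ge2a_*\int u_t^2=a_*\Big(\|w\|^2+\frac d{dt}\int uu_t\Big).
\]
The form $\int uv$ is compact on the energy space. Integrating by parts in $t$, we get
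$\min\ess(G_\nu)\ge a_*$. Conversely, let $\varphi\in C_c^\infty(\mathcal O)$ with
$\int\varphi^2=1$, and let $\varphi^t$ be its translate by $t$ in the direction $x_1$.
For small $t$, the function $u_n=n^{-1}\varphi^t(x)\cos n(x_1-t)$ solves the free wave
equation up to an error $O(1/n)$ in $L^2$. Its data tend weakly to zero, their norms
tend to $1$, and $2\int a(\partial_tu_n)^2\to\int a(\varphi^t)^2$. Letting $\nu\to\infty$
gives $\kappa(A)\le\int a\varphi^2$, which proves the claim.
\end{example}

\begin{remark}
In $\R^d$ the trace condition is necessary for all linear Stratonovich noises. In
infinite dimension the restriction to conservative noise is essential. Split $H$ into
three infinite-dimensional summands $H_k$. Let $V_k$ be a partial isometry from
$H_k^\perp$ onto $H_k$, and let $J_k=2^{-1/4}V_k-2^{1/4}V_k^*$. Then $J_k^2=-I$ and
$\sum_kJ_k^*J_k=2\sqrt2\,I$. For quasi-contractive $T$, the noise
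$\sigma\sum_kJ_kX\circ dW_k$ therefore gives
\[
\E\|X(t,x)\|^2\le e^{(2\omega-(3-2\sqrt2)\sigma^2)t}\|x\|^2 .
\]
It stabilizes even $A=I$. This reflects the fact that the identity is a sum of
commutators in infinite dimension \cite{h54}.
\end{remark}

\section{Stabilization by One Brownian Motion}

The number of Brownian motions used in Theorem \ref{main} depends on $A$ and $\gamma$.
We show that one is enough for quasi-contractive semigroups. For the noise
$BX\circ dW$ we have $\cL Q=\frac12[B,[B,Q]]$.

In the next two lemmas $T$ is a contraction semigroup. We put
\[
R_\nu:=I-Q_\nu,\qquad D_\nu:=\frac\nu2R_\nu,\qquad d(\nu):=\max\ess(D_\nu),\qquad
k:=-\kappa(A).
\]
Then $0\le R_\nu\le I$, the operators $R_\nu$ decrease strongly to zero, and
$d(\nu)\to k$. By \eqref{lyap},
\begin{equation}\label{lyapD}
\ip{Q_\nu Ax}{z}+\ip{Q_\nu x}{Az}=-2\ip{D_\nu x}{z},\qquad x,z\in\cD(A).
\end{equation}
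We first find almost optimally damped lines or planes that are invariant under $A$ up
to an error bounded independently of $\nu$.

\begin{lemma}\label{modes}
Let $0<c<k<\infty$. There is $K_0$ such that, for every large $\nu$, there are
$p\in\{1,2\}$, isometries $Y_n:\R^p\to H$ with range in $\cD(A)$, and skew-symmetric
matrices $\Omega_n$ with the following properties. The columns of $Y_n$ and of
$Z_n:=AY_n-Y_n\Omega_n$ tend weakly to zero, and
\[
\|Z_n\|\le K_0,\qquad Y_n^*D_\nu Y_n\ge cI .
\]
\end{lemma}

\begin{proof}
Choose $c'\in(c,k)$ with $4c'-3k>c$, and $\mu$ with $d(\mu)>c'$. Take orthonormal $x_j$
with $\ip{D_\mu x_j}{x_j}\to d(\mu)$. By Helly's theorem we may assume that
$\|T(s)x_j\|^2\to f(s)$ for all $s$, with $f$ non-increasing. For every $\nu$,
\[
\nu\int_0^\infty e^{-\nu s}(1-f(s))\,ds\le2d(\nu)/\nu ,
\]
with equality for $\nu=\mu$. Letting $\nu\to\infty$ gives $f(0^+)=1$. It follows that
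$d(\mu)=-\frac12\int_{(0,\infty)}\mu e^{-\mu s}\,df(s)$. So there is a real
$\varphi\in C_c^\infty(0,\infty)$ with $\varphi^2\le\mu e^{-\mu s}$ and
$\int\varphi\varphi'f\,ds=-\frac12\int\varphi^2df>c'$. Since $\int\varphi^2f\,ds\le1$,
there is $\eta>0$ with
\begin{equation}\label{pos}
\int_0^\infty(\varphi\varphi'-c'\varphi^2-\eta\varphi'^2)f\,ds>0 .
\end{equation}

In the complexification of $H$ define, for $\xi\in\R$,
\[
y(\xi)=\int\varphi(s)e^{-i\xi s}T(s)x_j\,ds,\qquad
r(\xi)=-\int\varphi'(s)e^{-i\xi s}T(s)x_j\,ds .
\]
Then $(A-i\xi)y(\xi)=r(\xi)$. Let $\Pi_n\uparrow I$ be orthogonal projections of finite
rank, and set
\[
\Psi_n(y,r)=\ip{D_\nu y}{y}-c'\|y\|^2-\eta\|r\|^2-n\|\Pi_ny\|^2-n\|\Pi_nr\|^2 .
\]
Write $x(s)=T(s)x_j$. By Plancherel's theorem, \eqref{lyapD} and an integration by
parts, $\frac1{2\pi}\int\Psi_n(y(\xi),r(\xi))\,d\xi$ equals
\[
\int\Big[\varphi\varphi'\ip{Q_\nu x}{x}-(c'\varphi^2+\eta\varphi'^2)\|x\|^2
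-n(\varphi^2+\varphi'^2)\|\Pi_nx\|^2\Big]ds .
\]
As $j\to\infty$, $x(s)$ tends weakly to zero. So the last term vanishes in the limit,
and $\limsup_j\ip{R_\nu x(s)}{x(s)}\le2d(\nu)/\nu$. By \eqref{pos}, if $\nu$ is large
(independently of $n$), the integral is positive for large $j$. Choose a $\xi$ at which
$\Psi_n>0$ and normalize. We obtain unit vectors $y_n$, real numbers $\xi_n$ and
$r_n=(A-i\xi_n)y_n$ with
\[
c'+\eta\|r_n\|^2+n\|\Pi_ny_n\|^2+n\|\Pi_nr_n\|^2<\ip{D_\nu y_n}{y_n}\le\|D_\nu\| .
\]
Thus $y_n$ and $r_n$ tend weakly to zero. Consequently
$\limsup_n\ip{D_\nu y_n}{y_n}\le d(\nu)<k+1$, and
$\|r_n\|\le K_1:=((k+1)/\eta)^{1/2}$ for large $n$.

It remains to return to real vectors. We drop the index $n$ and write $y=u+iv$.
Multiplying $y$ by a phase, we may assume that $u\perp v$ and
$\zeta:=\|u\|^2-\|v\|^2\ge0$. We have
\[
Au=-\xi v+\operatorname{Re}r,\qquad Av=\xi u+\operatorname{Im}r .
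\]
The symmetric form $\beta(x,z)=-\ip{Ax}{z}-\ip{x}{Az}$ is non-negative. So
$|\beta(u,v)|\le\frac12(\beta(u,u)+\beta(v,v))\le K_1$. Also
$|\beta(u,v)+\xi\zeta|\le K_1$, and therefore $|\xi|\zeta\le2K_1$.

If $\zeta>1/2$ along a subsequence, then $|\xi|\le4K_1$ there, and we take $p=1$,
$Y=u/\|u\|$ and $\Omega=0$. Otherwise $\|u\|,\|v\|\ge1/2$ for large $n$, and
$|\xi|(\|u\|-\|v\|)\le2K_1$. Then we take
\[
p=2,\qquad Y=\Big(\frac u{\|u\|},\frac v{\|v\|}\Big),\qquad
\Omega=\begin{pmatrix}0&\xi\\-\xi&0\end{pmatrix}.
\]
In both cases the columns of $Z$ have norm at most $6K_1$ and tend weakly to zero.

Finally, $S=(d(\nu)-D_\nu)_+$ differs from $d(\nu)-D_\nu$ by a compact operator. Hence
$\ip{Su}{u}+\ip{Sv}{v}\le d(\nu)-c'+o(1)$, and $\tr(Y^*SY)\le4(d(\nu)-c')+o(1)$. It
follows that $Y^*D_\nu Y\ge(4c'-3d(\nu)-o(1))I\ge cI$ for large $\nu$ and $n$.
\end{proof}

\begin{lemma}\label{lyapone}
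For every real $c<k$ and every $\varepsilon>0$ there are a bounded skew-adjoint $B$ and
a self-adjoint $Q$ with $\|Q-I\|\le\varepsilon$ such that
\[
\mathcal J_Q(x):=2\ip{QAx}{x}+\ip{(\cL Q)x}{x}\le-2c\|x\|^2,\qquad x\in\cD(A).
\]
\end{lemma}

\begin{proof}
Since $\mathcal J_I\le0$, we may assume $c>0$.

\emph{Case 1: $k=\infty$.} Let $\nu$ be large and $r=d(2\nu)/(2\nu)$, which is half of
$\max\ess(R_{2\nu})$. There is an orthogonal projection $P$ of infinite rank and corank
with $R_\nu\ge R_{2\nu}\ge rP$. Let $J$ be a skew-adjoint orthogonal operator that
exchanges the range and the kernel of $P$. Put $B=\sqrt\nu J$, so that
$\cL Q=\nu(J^*QJ-Q)$. For $Q'=\cE_\nu(I+J^*Q_\nu J)$ we have $0\le Q'\le2I$, and
\eqref{lyap} gives
\[
\mathcal J_{Q'}(x)=-\nu\ip{\Sigma Jx}{Jx},\qquad \Sigma:=R_\nu+\cE_\nu(J^*R_\nu J).
\]
Now $J^*R_\nu J\ge r(I-P)\ge rI-R_{2\nu}$. The identity
$\cE_\nu\cE_{2\nu}=2\cE_\nu-\cE_{2\nu}$ gives
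$\cE_\nu(R_{2\nu})=R_\nu-R_{2\nu}\le R_\nu$. Hence $\Sigma\ge r(I-R_\nu)$. As also
$\Sigma\ge R_\nu$, we get $(1+r)\Sigma\ge rI$, and so
$\mathcal J_{Q'}(x)\le-\frac14d(2\nu)\|x\|^2$. Since $d(2\nu)\to\infty$, the operator
$Q=I+\frac\varepsilon2Q'$ works for large $\nu$.

\emph{Case 2: $k<\infty$.} First, $\|R_\nu\|\to0$. Indeed, given $\epsilon>0$, choose
$\nu_0$ with $2d(\nu_0)/\nu_0<\epsilon$. The spectral projection $\Pi$ of $R_{\nu_0}$
for $(\epsilon,\infty)$ has finite rank. So $\|R_\nu^{1/2}\Pi\|\to0$, while
$\|R_\nu^{1/2}(I-\Pi)\|^2\le\epsilon$ for $\nu\ge\nu_0$.

Choose $c_1\in(c,k)$ and $\eta\in(0,1)$ with $c_2:=(1-\eta)^3c_1>c$, and put
$\Lambda=k+(k+1)/\eta$. We shall choose large parameters $m$, $\sigma$, $\nu$, in this
order. Below, $K$ does not depend on them.

Apply Lemma \ref{modes} with $c_1$. For large $\nu$, the operator
$D=\min\{D_\nu,k+1\}$ differs from $D_\nu$ by an operator of finite rank. Define
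$Y,Z:\ell^2(\mathbb N;\R^p)\to H$ by $Ya=\sum Y_na_n$ and $Za=\sum Z_na_n$. The columns
tend weakly to zero. So, by passing to a subsequence, we can make $(D_\nu-D)Y$ and the
off-diagonal parts of $Y^*Y$, $Z^*Z$ and $Y^*DY$ as small as we like in
Hilbert--Schmidt norm. We may therefore assume that
\[
\|Y^*Y-I\|\le1/\nu,\qquad \|Z\|+\|D_\nu Y\|\le K,
\]
that $\ip{Dz}{z}\ge(1-\eta)c_1\|z\|^2$ on the range $F$ of $Y$, and that $H_0:=F^\perp$
is infinite-dimensional. For $z\in F$ and $z'\in H_0$ we have
\[
\ip{D(z+z')}{z+z'}\ge(1-\eta)\ip{Dz}{z}-\eta^{-1}\ip{Dz'}{z'} .
\]
Hence, with $P_0$ the projection onto $H_0$,
\begin{equation}\label{good}
(1-\eta)D_\nu\ge c_2I-\Lambda P_0 .
\end{equation}

Split $\mathbb N$ into infinite sets $N_1,\dots,N_m$. The isometry $V=Y(Y^*Y)^{-1/2}$
turns this into a splitting $F=H_1\oplus\dots\oplus H_m$. Let $S$ map $H_{j-1}$
isometrically onto $H_j$ for $1\le j\le m$, and vanish on $H_m$. We take
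\[
B=\sigma(S-S^*),\qquad\text{so that }\|B\|\le2\sigma,\quad\|\cL\|\le8\sigma^2 .
\]
Since $\cL Q_\nu=-\cL R_\nu$, $B^*R_\nu B\ge0$ and $R_\nu^2\le R_\nu$,
\[
\ip{(\cL Q_\nu)x}{x}\le4\sigma^2\|x\|\,\|R_\nu x\|
\le2\eta\ip{D_\nu x}{x}+\frac{4\sigma^4}{\eta\nu}\|x\|^2 .
\]
Together with \eqref{lyapD} and \eqref{good}, this yields
\begin{equation}\label{first}
\mathcal J_{Q_\nu}(x)\le\Big(-2c_2+\frac{4\sigma^4}{\eta\nu}\Big)\|x\|^2+2\Lambda\|P_0x\|^2 .
\end{equation}

We cancel the last term with a corrector. Let $w_j=-\sum_{i=1}^j(m+1-i)/m$, so that
$|w_j|\le m$. Let $w$ be the operator on $\ell^2(\mathbb N;\R^p)$ that multiplies $a_n$
by $w_j$ for $n\in N_j$. Then $\Theta=VwV^*$ equals $w_j$ on $H_j$ and $0$ on $H_0$.
Multiplying the block matrices, we find
\[
\sigma^{-2}\cL\Theta=-P_0+\frac1m(I-P_0)+\frac1{2m}(S^2+S^{*2})\le-P_0+\frac2mI .
\]
We use the nearby operator $\tilde\Theta=Q_\nu YwY^*Q_\nu$. Since
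$\|Q_\nu Y-V\|\le K/\nu$, we have $\|\tilde\Theta-\Theta\|\le Km/\nu$. By \eqref{lyapD},
for $x\in\cD(A)$,
\[
Y_n^*Q_\nu Ax=\Omega_nY_n^*Q_\nu x-Z_n^*Q_\nu x-2Y_n^*D_\nu x .
\]
The first term on the right is orthogonal to $Y_n^*Q_\nu x$. Therefore
\[
\ip{\tilde\Theta Ax}{x}=-\ip{w(Z^*Q_\nu+2Y^*D_\nu)x}{Y^*Q_\nu x}\le Km\|x\|^2 .
\]
Put $Q=Q_\nu+2\Lambda\sigma^{-2}\tilde\Theta$. Adding these estimates to \eqref{first},
we obtain
\[
\mathcal J_Q(x)\le\Big(-2c_2+\frac{4\Lambda}m+\frac{Km}{\sigma^2}+\frac{Km}\nu
+\frac{4\sigma^4}{\eta\nu}\Big)\|x\|^2 ,
\]
and $\|Q-I\|\le\|R_\nu\|+Km/\sigma^2$. It remains to choose $m$, then $\sigma$, then
$\nu$ large.
\end{proof}

As $Q$ is close to $I$, we can also treat the semilinear equation
\begin{equation}\label{semi}
dX(t)=\big(AX(t)+f(t,X(t))\big)dt+BX(t)\circ dW(t).
\end{equation}

\begin{theorem}\label{onebm}
Assume that $\|T(t)\|\le e^{\omega t}$. Let $\ell\in\R$, $\ell_1\ge0$ and
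$\gamma>\kappa(A)+\ell$. There is a bounded skew-adjoint $B$ with the following
property. Whenever $f:\R_+\times H\to H$ is measurable, $\ell_1$-Lipschitz in $x$, and
satisfies $f(t,0)=0$ and $\ip{f(t,x)}{x}\le\ell\|x\|^2$, the solutions of
Eq.~\eqref{semi} satisfy
\[
\E\|X(t,x)\|^2\le2e^{2\gamma t}\|x\|^2,\qquad
\limsup_{t\to\infty}\frac1t\ln\|X(t,x)\|\le\gamma\quad\text{a.s.}
\]
\end{theorem}

\begin{proof}
Choose $c<\omega-\kappa(A)$ with $\omega-c+\ell<\gamma$, and apply Lemma \ref{lyapone}
to $A-\omega$. For $x\in\cD(A)$,
\[
2\ip{Q(Ax-\gamma x+f)}{x}+\ip{(\cL Q)x}{x}
\le2\big(\omega-c+\ell-\gamma+\varepsilon(|\omega-\gamma|+\ell_1)\big)\|x\|^2 .
\]
This is non-positive for small $\varepsilon\le1/3$. By Lemma \ref{ito},
$e^{-2\gamma t}\ip{QX(t)}{X(t)}$ is then a non-negative continuous supermartingale. So it
is a.s.\ bounded, and its mean is at most $\ip{Qx}{x}$.
\end{proof}

The choice $f(t,x)=\ell x$ (for $\ell_1\ge|\ell|$) and Theorem \ref{lower} show that the
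threshold $\kappa(A)+\ell$ is sharp.

\section{Stabilization in Operator Norm}

In the preceding sections the exceptional null set depends on the initial value. We now
ask for decay that is uniform in it. Fix an orthonormal basis $(e_i)$, and let
$\|\Phi(t)\|\in[0,\infty]$ be the operator norm of the matrix
$(\ip{X(t,e_i)}{e_j})_{i,j}$. The \emph{adjoint equation} is Eq.~\eqref{spde} with
$A,C,b$ replaced by $A^*,C^*,b^*$. Its noise is again conservative. We mark the objects
related to it by $\dagger$.

\begin{lemma}\label{dual}
For each $t$, $\|\Phi(t)\|$ and $\|\Phi^\dagger(t)\|$ have the same law.
\end{lemma}

\begin{proof}
Let $T_C$ be the semigroup generated by $A+C$. Picard iteration writes
$\ip{X(t,e_i)}{e_j}$ as an $L^2$-convergent sum of multiple integrals with respect to
$\cM$. They are taken over $0<s_1<\dots<s_n<t$, and have the deterministic kernels
\[
\ip{T_C(t-s_n)b(z_n)T_C(s_n-s_{n-1})\cdots b(z_1)T_C(s_1)e_i}{e_j}.
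\]
The reflection $s\mapsto t-s$ preserves the law of $\cM$. It turns these kernels into
those of $\ip{X^\dagger(t,e_j)}{e_i}$, for all $i,j$ at once. So one matrix has the law
of the transpose of the other.
\end{proof}

\begin{theorem}\label{top}
Let $\kappa^*:=\max\{\kappa(A),\kappa(A^*)\}$.\\
(i) For every conservative noise,
$\limsup_{t\to\infty}\frac1t\ln\|\Phi(t)\|\ge\kappa^*$ a.s.\\
(ii) For every $\gamma>\kappa^*$ there are an orthogonal operator $U$ and a Poisson
process $N$ such that the equation $dX=AX\,dt+(U-I)X(t^-)\,dN(t)$ satisfies
\[
\E\sup_{t\ge0}e^{-2\gamma t}\|\Phi(t)\|^2<\infty .
\]
\end{theorem}

\begin{proof}
(i) Theorem \ref{lower} gives the lower bound $\kappa(A)$. For $\gamma<\kappa(A^*)$, it
also gives $\mathbb P(\|\Phi^\dagger(n)\|\ge e^{\gamma n})\to1$. By Lemma \ref{dual},
a.s.\ $\|\Phi(n)\|\ge e^{\gamma n}$ for infinitely many $n$.

(ii) Assume $\gamma=0$. Choose $\nu>4\omega$ and $\theta\in(0,1)$ such that
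$q(\nu)<\theta^2$ and $q^\dagger(\nu)<\theta^2$. Let $\tau$ be exponential with rate
$\nu$. Put $m=(\E\|T(\tau)\|^2)^{1/2}$, and take $\eta>0$ with $\theta+\sqrt{m\eta}<1$.
We first construct orthogonal projections $P,P'$ of infinite rank and corank with
\begin{equation}\label{three}
\E\|T(\tau)P\|^2\le\theta^2,\qquad \E\|P'T(\tau)\|^2\le\theta^2,\qquad
\E\|P'T(\tau)P\|^2\le\eta^2 .
\end{equation}

Let $2\varepsilon=\theta^2-q(\nu)$, and take orthonormal $x_n$ with
$\ip{Q_\nu x_n}{x_n}\to q(\nu)$. The random variables $f_n=\|T(\tau)x_n\|^2$ are bounded
in $L^2$. Passing to a subsequence, we may assume that they converge weakly to some $f$,
so that $\E f=q(\nu)$. By dominated convergence we may also assume that
\[
\chi:=\sum_{n\ne n'}|\ip{T(\tau)x_n}{T(\tau)x_{n'}}|\quad\text{satisfies}\quad
\E\chi\le\varepsilon .
\]
By Mazur's lemma there are convex combinations $g_j=\sum_{n\in N_j}a_nf_n$, over
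disjoint finite sets $N_j$, with $\sum_j\E|g_j-f|\le\varepsilon$. The vectors
$y_j=\sum_{n\in N_j}\sqrt{a_n}\,x_n$ are orthonormal. For a unit vector
$y=\sum_jc_jy_j$,
\[
\|T(\tau)y\|^2\le\sum_jc_j^2g_j+\chi\le f+\sum_j|g_j-f|+\chi .
\]
The right side does not depend on $y$, and its mean is at most $\theta^2$. The same
construction for $T^*$ gives orthonormal vectors $y'_j$. Both sequences tend weakly to
zero. So we can select their terms alternately, omitting infinitely many of each, in
such a way that $\sum_{i,j}\E\ip{T(\tau)y_i}{y'_j}^2\le\eta^2$. The projections $P,P'$
onto the two closed spans satisfy \eqref{three}.

Let $U$ be an orthogonal operator that maps $\ker P'$ onto the range of $P$, and the
range of $P'$ onto $\ker P$. Put $P_1=P$ and $P_2=I-P$, so that $P_2U=UP'$. By
\eqref{three}, the matrix with entries $(\E\|P_iUT(\tau)P_j\|^2)^{1/2}$ is bounded
entrywise by
\[
\begin{pmatrix}\theta&m\\ \eta&\theta\end{pmatrix},
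\]
whose spectral radius is $\theta+\sqrt{m\eta}<1$. By independence and Minkowski's
inequality, the corresponding matrix for $UT(\tau_n)\cdots UT(\tau_1)$ is bounded by its
$n$th power. So $\E\|\Phi(t_n)\|^2$ decays geometrically when $N$ has rate $\nu$. On
$[t_n,t_{n+1})$ we have $\|\Phi(t)\|\le Me^{\omega\tau_{n+1}}\|\Phi(t_n)\|$, and we sum
over $n$ as in Lemma \ref{kicklemma}.
\end{proof}

\begin{example}
The computations of Section 4 give $\kappa(A^*)=\kappa(A)$ for Eq.~\eqref{schr}, for the
wave equation, and for the two classes named in Example \ref{irrev}. The two numbers
differ for $\partial_tu=\partial_xu+\alpha u$ in $L^2(0,\infty)$. Here $T(t)$ is not
injective, so $\kappa(A)=-\infty$. But $e^{-\alpha t}T(t)^*$ is an isometry, so
$\kappa(A^*)=\alpha$. Thus one Brownian motion can make each solution decay a.s.\ at any
prescribed rate, while no conservative noise brings the exponent of $\|\Phi(t)\|$ below
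$\alpha$.
\end{example}

For individual solutions, Theorem \ref{main} shows that Wiener noise does as well as
jump noise. This fails in Theorem \ref{top}(ii). Consider, in $H=L^2(0,\pi)^2$ with
Dirichlet conditions, the system
\begin{equation}\label{beam}
\partial_tu=\alpha u+2\partial_x^2v,\qquad \partial_tv=\alpha v-\tfrac12\partial_x^2u .
\end{equation}

\begin{theorem}\label{jumps}
For Eq.~\eqref{beam} we have $\kappa(A)=\kappa(A^*)=-\infty$. Hence conservative Poisson
noise can make $\E\|\Phi(t)\|^2$ decay at any exponential rate. On the other hand, every
conservative noise without jumps satisfies $\E\|\Phi(t)\|^2\ge e^{2\alpha t}$ for all
$t\ge0$.
\end{theorem}

\begin{proof}
Assume $\alpha=0$. On the plane $E_n$ spanned by $(\sin nx,0)$ and $(0,\sin nx)$,
\[
T(t)=\begin{pmatrix}\cos n^2t&-2\sin n^2t\\ \frac12\sin n^2t&\cos n^2t\end{pmatrix}.
\]
Test $Q_\nu$ on the first vector and $Q_\nu^\dagger$ on the second, and let
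$n\to\infty$. This gives $q(\nu),q^\dagger(\nu)\le5/8$ for all $\nu$, which proves the
first assertion.

Now suppose that $\lambda=0$ and $\E\|\Phi(t)\|^2<1$ for some $t$. The function
$\sup_{\|x\|=1}\E\|X(t,x)\|^2$ is submultiplicative in $t$. So, by Lemma \ref{dual},
both the equation and its adjoint are exponentially stable in mean square. This remains
true for the equivalent inner product with squared norm $\|u\|^2+4\|v\|^2$. From now on,
norms and adjoints, including those in $\cL$, refer to this product. It makes $A$
skew-adjoint. In the complexification there is an orthonormal basis $\phi_j$,
$j\in\mathbb Z\setminus\{0\}$, with $A\phi_j=ij|j|\phi_j$, $\phi_{-j}=\overline{\phi_j}$,
and $\phi_{\pm n}$ spanning the complexification of $E_n$. Put
\[
a_{jl}=\sum_k|\ip{B_k\phi_j}{\phi_l}|^2,\qquad s_{jl}=\sqrt{a_{jl}a_{lj}},\qquad
\beta_j=-2\operatorname{Re}\ip{C\phi_j}{\phi_j}.
\]
The matrices $(a_{jl})$ and $(s_{jl})$ have bounded row and column sums. The operator
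$C-\frac12\sum_kB_k^2$ is skew-adjoint for the original product. The projection onto
$E_n$ is the same for both products, so the compression of this operator to $E_n$ has
zero trace. Therefore
\begin{equation}\label{beta}
\beta_j=-\operatorname{Re}\sum_{k,l}\ip{B_k\phi_j}{\phi_l}\ip{B_k\phi_l}{\phi_j}
\le\sum_ls_{jl}.
\end{equation}

Define a bounded operator $Q\ge0$ by $\ip{Qx}{x}=\int_0^\infty\E\|X(t,x)\|^2dt$. By the
Markov property, $\E\ip{QX(t)}{X(t)}=\ip{Qx}{x}-\int_0^t\E\|X(s)\|^2ds$. Differentiating
at $t=0$ in the mild formulation gives the Lyapunov equation $A^*Q+QA+\cL Q=-I$, in the
sense of forms on $\cD(A)$. The eigenvalue $ij|j|$ is at distance at least $|j|$ from
all the others. So the off-diagonal part of the $j$th column of $Q$ has norm
$O(1/|j|)$. Hence $Q=\operatorname{diag}(p_j)+S$, with $p_j\ge0$ and $S$ compact.

Next, $\ip{(\cL S)\phi_j}{\phi_j}\to0$ as $|j|\to\infty$. By approximation it suffices
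to check this for $S$ of rank one, where it follows from
$\sum_{j,k}|\ip{B_k\phi_j}{z}|^2<\infty$ for each $z$. The diagonal entries of the
Lyapunov equation, and of the one for the adjoint equation, thus give
\[
\sum_la_{jl}p_l-\beta_jp_j\to-1,\qquad
\sum_la_{lj}p^\dagger_l-\beta_jp^\dagger_j\to-1 .
\]
The sequences $\beta_j,p_j,p_j^\dagger$ are bounded. So there is $\delta>0$ such that,
for large $|j|$, we have $p_j,p_j^\dagger\ge\delta$ and
\[
\sum_la_{jl}p_l\le(\beta_j-\delta)p_j,\qquad
\sum_la_{lj}p_l^\dagger\le(\beta_j-\delta)p_j^\dagger .
\]
Let $h_j=(p_jp_j^\dagger)^{1/2}$. The Cauchy--Schwarz inequality and \eqref{beta} yield
\[
\sum_ls_{jl}(h_l-h_j)\le-\delta^2\qquad\text{for large }|j| .
\]
Let $|j|\to\infty$ along a sequence on which $h_j\to\liminf_{|l|\to\infty}h_l$. For fixed
$l$ we have $s_{jl}\to0$, and the row sums of $(s_{jl})$ are bounded. So the lower limit
of the left side is non-negative. This is a contradiction.
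\end{proof}

\begin{remark}
Theorem \ref{jumps} concerns the mean square of $\|\Phi(t)\|$, not its almost sure
exponent, and the semigroup of Eq.~\eqref{beam} is not quasi-contractive on $H$. We do
not know whether Wiener noise can approach $\kappa^*$ for every quasi-contractive
semigroup. Nor do we know whether one Brownian motion can approach $\kappa(A)$ for every
$C_0$-semigroup.
\end{remark}

\end{document}
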